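# A Composition Theorem and its Converse for Vector Aggregation in the Single-Message Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we determine, up to polylogarithmic factors, how many users are needed to analyze all $d$ coordinates of a vector in the Single-Message Shuffle Model of Differential Privacy (DP). Advanced composition does not apply directly in this model, because the shuffler cannot separate coordinates that travel in one message. We show that the answer is the least value of an explicit cost of $d$ scalar randomizers, in which information adds linearly and privacy loss adds in squares. Each coordinate may carry any statistical task with a finite domain and a bounded loss, and must meet its own accuracy target up to an additive slack $\beta$. The result holds for every $\varepsilon\le 1$, for $n\ge1/\varepsilon$ users with i.i.d. inputs who run a common randomizer without public randomness. The lower bound allows arbitrary analyzers and assumes $\delta\le(\beta\varepsilon^2/100n)^2$. In this setting we deduce that reporting one random coordinate is nearly optimal for $d$ copies of any task once $d$ is large. We also obtain nearly tight bounds for estimating $d$ means and for testing $d$ distributions for uniformity.

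## 1 Introduction

Differential Privacy (DP) [1] limits what an analysis can reveal about any one participant, and measures this limit by a parameter $\varepsilon$. Much of its usefulness comes from composition. If $d$ mechanisms have small parameters $\varepsilon_1,\dots,\varepsilon_d$, then advanced composition [2] shows that together they have a parameter of roughly $(\sum_j\varepsilon_j^2)^{1/2}$. A trusted curator who can analyze scalars can therefore analyze vectors, matrices and tensors.

In this work we study the *Single-Message Shuffle Model* [3, 4], in which each of $n$ users sends one anonymous message. Scott, Cormode and Maple [5] proposed to pass from scalars to vectors in this model by the same route. Their users report $t$ sampled coordinates, and the analyzer's *vector view* is treated as a composition of $t$ *scalar views*. They found $t=1$ to be the best choice for their protocol. Their work raises three questions that reach well beyond summation. When can private scalar views be combined into a private vector view? Can a vector protocol do better than every protocol assembled from scalar ones? When is $t=1$ optimal among all protocols?

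Our contribution is a composition theorem for this model, together with a matching converse. Suppose that the task on coordinate $j$ can be solved from $N_j$ outputs of a scalar randomizer. In Section 3.3 we attach three numbers to that randomizer: its likelihood ratio $L_j$, its information $\eta_j$ and its variance $v_j$. We define the *cost* as

$$\Gamma=\max_jN_j+\sum_jN_j\eta_j+\frac1\varepsilon\Big(\max_jL_j+\Big(\sum_jN_jv_j\Big)^{1/2}\Big).\tag{1}$$

Theorem 4.1 solves all $d$ tasks with $\Gamma\cdot\operatorname{polylog}(\Gamma/\beta\delta)$ users and one message each. Theorem 4.4 decomposes *any* protocol with $n$ users into scalar randomizers of cost $O(n\log 2n+1/\varepsilon)$. Each direction increases the expected loss on a coordinate by at most $\beta$. We assume finite domains, bounded losses, i.i.d. inputs, $\varepsilon\le1$, a common randomizer and no public randomness. The converse also needs $\delta\le(\beta\varepsilon^2/100n)^2$.

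The square root in (1) is advanced composition, and the linear sum is the price of using a single message. Under the same assumptions we draw two consequences, each tight up to logarithmic factors. First, fix the slack $\beta$ and take $d$ copies of any task on $k$ values, where $d\ge k/(\beta\varepsilon^2)$. Then the randomizer of Scott *et al.* with $t=1$ and a suitable noise rate is optimal (Theorem 4.7). Second, for large $k$ and small $\zeta$, testing $d$ distributions on $k$ values for uniformity at distance $\zeta$ takes $d\sqrt k/\zeta^2+\sqrt d\,k^{3/4}/(\zeta\varepsilon)$ users (Corollary 5.1).

## 2 Related Work

Bittau *et al.* [6] introduced shuffling as a component of private data collection. Cheu *et al.* [3] formalized the Shuffle Model, and showed that the randomizer of a single-message protocol is $(\varepsilon+\ln n,\delta)$-DP on its own. Balle *et al.* [4] analyzed shuffling through the *privacy blanket*, the part of the output distribution that is common to all inputs. Feldman *et al.* [7] obtained the asymptotically optimal amplification bound in terms of the local privacy parameter. More recently, Takagi and Liew [8] refined these analyses by upper and lower *shuffle indices*, which are second-moment quantities related to our variance $v$.

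The problems for which optimal single-message protocols are known have been treated individually. Balle *et al.* [4] considered scalar summation, and Ghazi *et al.* [9] considered frequency estimation and selection. Asi *et al.* [10] gave upper and lower bounds for summing unit vectors. They also noted that the error in [5] is measured against the sampled coordinates, and so omits the sampling error. Takagi and Liew [11] optimized unbiased vector mean estimation under a constraint on the shuffle index. Canonne and Lyu [12] gave a single-message uniformity tester for one distribution. We know of no earlier characterization of the cost of combining arbitrary tasks in this model.

Our converse follows the direct sum method of Chakrabarti *et al.* [13], which embeds one instance of a problem among many. The closest form of it is Jain's superadditivity of channel capacity, as used by Jain and Klauck [14]. Braverman and Rao [15] identified amortized communication with information, and Garg *et al.* [16] applied direct sums to distributed Gaussian mean estimation. Here we must split privacy loss as well as information. The pieces must then fit back into one message without their likelihood ratios multiplying.

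## 3 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. Distance between distributions means total variation distance. Throughout, $0<\varepsilon\le1$ and $0<\beta,\delta\le1/2$.

### 3.1 Models of Differential Privacy

Two datasets are *neighbouring* if they differ in one user's input. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbouring $\vec D,\vec D'$ and all events $E$,

$$\Pr[\mathcal M(\vec D)\in E]\le e^\varepsilon\Pr[\mathcal M(\vec D')\in E]+\delta.$$

A *randomizer* $W$ assigns to each input $x$ in a finite set a distribution $W_x$ on a countable alphabet. For a distribution $p$ of inputs we write $W_p=\mathsf E_{x\sim p}W_x$. We define the *ratio* and the *chi-square diameter* of $W$ by

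$$L(W)=\sup_{x,z,y}\frac{W_x(y)}{W_z(y)},\qquad \chi^2(W)=\max_{x,z}\chi^2(W_x\|W_z),$$

where $\chi^2(P\|Q)=\sum_y(P(y)-Q(y))^2/Q(y)$. Thus $\ln L(W)$ is the privacy parameter of $W$ in the Local Model. We often omit the argument $y$.

### 3.2 Single-Message Shuffle Model

A protocol consists of a randomizer $\mathcal R$ and an analyzer $\mathcal A$. All $n$ users apply $\mathcal R$ with independent coins, and $\mathcal A$ receives their messages in a uniformly random order. The protocol is $(\varepsilon,\delta)$-DP if this shuffled list is. Privacy is required for all datasets.

If each $\mathcal R_x$ is moved by a distance of at most $\xi$, then the shuffled list moves by at most $n\xi$. Since $1+e^\varepsilon\le4$, this increases $\delta$ by at most $4n\xi$.

### 3.3 Measuring Accuracy and Cost

A *task* consists of a finite domain and a function $\mathrm{loss}(p,a)\in[0,1]$, where $p$ is a distribution on the domain and $a$ is an answer. This covers estimation, testing and learning problems. In the vector problem there are $d$ tasks, with domains $\mathbb X_1,\dots,\mathbb X_d$. The users hold independent samples from an unknown distribution $P$ on $\prod_j\mathbb X_j$, with marginals $P_j$. The analyzer returns $a_1,\dots,a_d$, and its *risk on coordinate $j$* is $\mathsf E\,\mathrm{loss}_j(P_j,a_j)$.

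A *scalar scheme with risk $\alpha$* for one task consists of:

- a randomizer $W$ with a finite alphabet and positive entries;
- an integer $N\ge1$ and an estimator which, for every $p$, has expected loss at most $\alpha$ when given $N$ independent samples from $W_p$;
- a reference distribution $Q=W_\mu$, for some input distribution $\mu$;
- a *soft blanket*, which is any function $b$ with $0<b\le Q$.

Its ratio is $L=L(W)$. Its *information* and *variance* are

$$\eta=\max_z\sum_y\big(\sqrt{W_z}-\sqrt Q\big)^2\max\Big\{1,\frac b{W_z}\Big\},\qquad v=\max_{x,z}\sum_y\frac{(W_x-Q)^2}{\min\{b,W_z\}}.$$

The cost of $d$ scalar schemes is given by (1).

One choice of $b$ is the privacy blanket $\min_zW_z$. For this choice $\eta\le2$ is a squared Hellinger radius, and $v\le2L$ because $|W_x-Q|\le Lb$. A larger $b$ can lower the variance, at the price of more information. This freedom is what allows our two bounds to meet.

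## 4 Vector Composition in the Shuffle Model

In this section we construct a vector protocol from scalar schemes, and then show that no protocol is substantially better.

### 4.1 Basic Randomizer

First, we explain why scalar reports cannot simply be concatenated. Consider the randomizer of [5] with binary values and $t=d$, which replaces each bit by a random one with probability $\gamma\le1/2$. If every user holds the zero vector, then some message has a majority of ones with probability at most $ne^{-d/8}$. If one user holds the all-ones vector instead, this probability is at least $1-e^{-d/8}$. For fixed $\varepsilon,\delta$ and large $d$, Theorem 4.1 of [5] permits such a $\gamma$ with $n=d^2$. That theorem therefore fails for large $t$ when the reports form one message. The step at fault is the factorization in its Lemma 4.4, which the case $t=1$ does not need.

We instead make the reports dependent, whilst preserving the expected number of times each one occurs. Let $q$ be a positive measure on a finite set $\Omega$. We write $\mathrm{Poi}(q)$ for the random multiset in which the multiplicities of the points $\omega$ are independent Poisson variables with means $q(\omega)$.

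> **Algorithm 1: Bundle Randomizer $\mathcal B$**
>
> **Public Parameters:** a measure $q$ on $\Omega$, an integer $\ell$, and $\rho=1/\ell$
> **Input:** a function $r:\Omega\to(0,\infty)$
> **Output:** a multiset $S$ of points of $\Omega$
>
> 1. Let $m$ be $r$ clipped to $[1-\rho,1+\rho]$. Let $u=\min\{1,r/m\}$, $s=(r-m)_+$ and $\kappa=\sum_\omega qs$.
> 2. Sample $S\leftarrow\mathrm{Poi}(qm)$.
> 3. Sample one threshold $T\leftarrow\mathrm{Unif}(0,1)$. Delete from $S$ every point with $u(\omega)<T$.
> 4. With probability $\kappa$, add to $S$ one point drawn from $qs/\kappa$. Return $S$.

We will always have $\kappa<1$. Since $r=mu+s$, the expected multiplicity of $\omega$ is exactly $q(\omega)r(\omega)$.

Independent reports would have a likelihood ratio that is a product of values of $r$. In Algorithm 1 only the values near $1$ are multiplied. The shared threshold makes the small values enter through their minimum, and the single added point makes the large values enter through their sum.

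### 4.2 Private Composition of Scalar Schemes

Fix $d$ scalar schemes of cost $\Gamma$, and let $L=\max_jL_j$. We replace each $b_j$ by $\max\{b_j,\min_zW_{j,z}\}$, which preserves $\eta_j$ and does not increase $v_j$. Then both $Q_j(y)/b_j(y)$ and $\max_xW_{j,x}(y)/Q_j(y)$ lie in $[1,L]$. We partition the pairs $(j,y)$ into the classes

$$\Omega_{w,h}=\Big\{(j,y):\ w\le\frac{Q_j(y)}{b_j(y)}<2w,\quad h\le\max_x\frac{W_{j,x}(y)}{Q_j(y)}<2h\Big\},$$

where $w$ and $h$ range over the powers of two in $[1,L]$. There are $K=(1+\lfloor\log_2L\rfloor)^2$ classes, some possibly empty. We set

$$\ell=\Big\lceil C_0\ln\frac{\Gamma}{\beta\delta}\Big\rceil,\qquad\theta=\frac1{200\ell^2\Gamma},\qquad n=\lceil3200\,\ell^6\Gamma\rceil.$$

Note that $L\le\varepsilon\Gamma$, and hence $K\le\ell^2$.

> **Algorithm 2: Local Randomizer $\mathcal R$**
>
> **Public Parameters:** the scalar schemes, $\ell$ and $\theta$
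> **Input:** $\vec x=(x_1,\dots,x_d)$
> **Output:** one message
>
> 1. With probability $1/2$, return $\bot$.
> 2. Choose one of the $K$ classes $\Omega_{w,h}$ uniformly.
> 3. On this class, let $q(j,y)=\theta N_jQ_j(y)$ and $r_{\vec x}(j,y)=W_{j,x_j}(y)/Q_j(y)$.
> 4. Return $(w,h,\mathcal B(r_{\vec x}))$.

> **Algorithm 3: Analyzer $\mathcal A$, run for each $j\in[d]$**
>
> **Public Parameters:** scheme $j$ and $\ell$
> **Input:** the $n$ shuffled messages
> **Output:** an answer $a_j$
>
> 1. In each message, list the points $(j,y)$ with multiplicity. Discard the list if it has more than $\ell$ entries.
> 2. For each list, sample $i\leftarrow\mathrm{Unif}([\ell])$ and extract the $i$th value $y$, if it exists.
> 3. Apply the estimator of scheme $j$ to the first $N_j$ extracted values. If there are fewer, return any answer.

### 4.3 Privacy and Accuracy Analysis of Algorithms

**Theorem 4.1 (Composition).** *Given scalar schemes with risks $\alpha_1,\dots,\alpha_d$ and cost $\Gamma$, Algorithms 2 and 3 form an $(\varepsilon,\delta)$-DP single-message protocol with*

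$$n=O\big(\Gamma\log^6(\Gamma/\beta\delta)\big)$$

*users. For every distribution $P$, with possibly dependent coordinates, its risk on each coordinate $j$ is at most $\alpha_j+\beta$.*

*Proof.* We begin with a privacy criterion that does not require a large common blanket. Its proof adapts the blanket argument of [4], by placing the target's message in the position of a user who has abstained.

**Lemma 4.2.** *Suppose that each user sends $\bot$ with probability $1/2$, and otherwise applies a randomizer $G$. The shuffled list is $(\varepsilon,\delta)$-DP provided that*

$$n\ge C\Big(\frac{\chi^2(G)}{\varepsilon^2}+\frac{L(G)}\varepsilon\Big)\ln\frac{2L(G)}\delta.$$

*Proof.* Let user $n$ hold $x$ or $x'$, and let user $i<n$ hold $z_i$. If user $n$ abstains, the two output distributions are equal, so suppose otherwise. Let $J_0$ be the set of other users who do not abstain, and condition on $k=|J_0|+1$. Except with probability $\delta/2$, we have $n/4\le k\le n-1$.

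Choose $I$ uniformly from $[n-1]\setminus J_0$, and put $J=J_0\cup\{I\}$. Reveal $J$ and the ordered messages $(y_i)_{i\in J}$, with the message of user $n$ in position $I$. The shuffled list can be generated from this view. The distribution of $J$ does not depend on the data, and $I$ is uniform in $J$ given $J$. Hence, given $J$, the view has density

$$f_x=\frac1k\sum_{i\in J}\frac{G_x(y_i)}{G_{z_i}(y_i)}$$

with respect to $\nu=\bigotimes_{i\in J}G_{z_i}$.

Under $\nu$ the summands are independent, lie in $[0,L(G)]$, and have mean $1$ and variance at most $\chi^2(G)$. By Bernstein's inequality, $f_x$ and $f_{x'}$ both lie within $\varepsilon/3$ of $1$ outside an event of $\nu$-probability at most $\delta/(2L(G))$. Since both densities are at most $L(G)$, this event has probability at most $\delta/2$ under either dataset. Outside it, the likelihood ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. ∎

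The next lemma controls both quantities in this criterion for Algorithm 1.

**Lemma 4.3.** *Let $w,L_+,L_-\ge1$ and $\ell\ge C\ln(2L_+)$. Suppose that a family of functions $r_x:\Omega\to[1/L_-,L_+]$ satisfies, for all $x$ and $z$,*

$$\sum_\omega q\,(\sqrt{r_z}-1)^2\max\Big\{1,\frac1{wr_z}\Big\}\le\frac1{100\ell^2},\tag{2}$$

$$\sum_\omega q\,(r_x-1)^2\max\Big\{w,\frac1{r_z}\Big\}\le\Lambda.\tag{3}$$

*Then Algorithm 1 is well defined. Moreover, there is a randomizer $G$ such that each $G_x$ is within distance $CL_+e^{-\ell}$ of $\mathcal B(r_x)$, and*

$$L(G)\le C\ell L_+L_-,\qquad\chi^2(G)\le C\ell^2\Lambda.$$

*Proof.* See Appendix A. ∎

We apply Lemma 4.3 to the class $\Omega_{w,h}$, where we may take $L_+=2h$ and $L_-=L/h$. On this class $1/(wr_{\vec z})\le2b_j/W_{j,z_j}$. The left side of (2) is therefore at most $2\theta\sum_jN_j\eta_j\le1/(100\ell^2)$. Since $w\le Q_j/b_j$, condition (3) holds with

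$$\Lambda=\theta\sum_jN_jv_j\le\theta\varepsilon^2\Gamma^2.$$

The class is chosen independently of the input. Steps 2 to 4 of Algorithm 2 are thus within distance $CLe^{-\ell}$ of a randomizer with ratio at most $C\ell\varepsilon\Gamma$ and chi-square diameter at most $C\varepsilon^2\Gamma$. For that randomizer, Lemma 4.2 gives $(\varepsilon,\delta/2)$-DP as soon as $n\ge C\ell^2\Gamma$. Returning to Algorithm 2 adds at most $CnLe^{-\ell}\le\delta/2$ to the second parameter. This proves privacy.

For accuracy, fix $j$. A user with input $\vec x$ sends $\theta N_jW_{j,x_j}(y)/(2K)$ copies of $(j,y)$ in expectation. The length of her list is stochastically at most one plus a Poisson variable of mean $2\theta N_j\le1/100$. The expected number of her entries that are discarded is therefore at most $e^{-\ell}$. Up to distance $e^{-\ell}$, each user thus yields a sample from $W_{j,P_j}$ with probability $\theta N_j/(2K\ell)$, and nothing otherwise.

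In this ideal process the users are independent, and the expected number of samples is at least $8\ell N_j$. A Chernoff bound gives at least $N_j$ samples except with probability $e^{-\ell}$. The risk is at most $\alpha_j+(n+1)e^{-\ell}\le\alpha_j+\beta$. ∎

To see advanced composition in this theorem, let every $N_j$ equal $N$, and put $\varepsilon_j=\sqrt{v_j/N}+L_j/N$. Since $\chi^2(W_j)\le4v_j$, this is, up to logarithms, a privacy level that Lemma 4.2 gives to scheme $j$ alone. If $\sum_j\eta_j\le1$ and $\varepsilon=(\sum_j\varepsilon_j^2)^{1/2}\le1$, then $\Gamma\le4N$, however large $d$ is.

### 4.4 Lower Bounds for Shuffled Vectors

We now show that every vector protocol contains scalar schemes of comparable cost.

**Theorem 4.4 (Converse).** *Consider an $(\varepsilon,\delta)$-DP single-message protocol with $n$ users, where $\delta\le(\beta\varepsilon^2/100n)^2$. Suppose that its risk on each coordinate $j$ is at most $\alpha_j$ for every product distribution. Then there are scalar schemes with risks $\alpha_j+\beta$ and*

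$$N_j=n,\qquad L_j\le4+24n\varepsilon,\qquad\sum_j\eta_j\le C\ln(2n),\qquad\sum_jv_j\le Cn\varepsilon^2.$$

*In particular, their cost is $O(n\log2n+1/\varepsilon)$.*

*Proof.* We first merge all but finitely many messages into one symbol. This preserves privacy, and can be done so that each risk increases by at most $\beta/2$. We then turn privacy into a property of one message.

**Lemma 4.5.** *There is a randomizer $G$ such that each $G_x$ is within distance $8\sqrt\delta$ of $\mathcal R_x$, and*

$$L(G)\le4+24n\varepsilon,\qquad\chi^2(G)\le Cn\varepsilon^2.$$

*Proof.* Fix inputs $x,z$, and compare the datasets $(z,\dots,z)$ and $(z,\dots,z,x)$. Put $L_0=2+12n\varepsilon$ and $E=\{y:\mathcal R_x(y)>L_0\mathcal R_z(y)\}$. Mark each message in $E$ independently with probability $\vartheta=\min\{1,1/(n\mathcal R_z(E))\}$. Let $a=\vartheta\mathcal R_x(E)$ and $a_0=\vartheta\mathcal R_z(E)$, so that $a\ge L_0a_0$ and $a_0\le1/n$.

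On the first dataset, some message is marked with probability at most $na_0$. On the second, this probability is larger by $(1-a_0)^{n-1}(a-a_0)\ge(a-a_0)/e$. Privacy bounds the increase by $2\varepsilon na_0+\delta$. Hence

$$a\le(1+6n\varepsilon)a_0+3\delta\le a/2+3\delta,$$

and $a\le6\delta$. If $\vartheta<1$, then $a\ge L_0/n>6\delta$, which is impossible. We conclude that

$$\mathcal R_x\{y:\mathcal R_x(y)>L_0\mathcal R_z(y)\}\le6\delta\quad\text{for all }x,z.\tag{4}$$

Next we find a function $\varphi$, with values in $[0,1]$, such that

$$\sum_y\big[(\varphi-\mathcal R_x)_++(\mathcal R_x-L_0\varphi)_+\big]\le8\sqrt\delta\quad\text{for all }x.\tag{5}$$

The left side is convex in $\varphi$. By the minimax theorem, it suffices to achieve (5) on average over any given distribution of $x$. Let $z$ have that distribution, and choose $\varphi(y)$ as a quantile:

$$\Pr[\mathcal R_z(y)<\varphi(y)]\le\sqrt\delta\le\Pr[\mathcal R_z(y)\le\varphi(y)].$$

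Then $(1-\sqrt\delta)\sum_y\varphi\le1$, so the first terms of (5) contribute at most $2\sqrt\delta$ on average. If $\mathcal R_x(y)>L_0\varphi(y)$, then $\mathcal R_x(y)>L_0\mathcal R_z(y)$ with probability at least $\sqrt\delta$. By (4), the second terms contribute at most $6\sqrt\delta$. This proves (5).

Obtain $G_x$ by clipping $\mathcal R_x$ to $[\varphi,L_0\varphi]$ and normalizing, and remove the messages with $\varphi(y)=0$. By (5), $G_x$ is within distance $8\sqrt\delta$ of $\mathcal R_x$, and $L(G)\le2L_0$. Shuffling $G$ is $(\varepsilon,\delta')$-DP with $\delta'=\delta+32n\sqrt\delta\le\varepsilon^2$.

Let $\nu_0,\nu_1$ be the distributions of its shuffled lists on the two datasets above. Privacy gives $|\nu_1-\nu_0|\le2\varepsilon\min\{\nu_0,\nu_1\}+\Delta$, where $0\le\Delta\le\nu_0+\nu_1$ and $\sum\Delta\le2\delta'$. Consequently,

$$\sum\frac{(\nu_1-\nu_0)^2}{\nu_1+\nu_0}\le12\varepsilon^2.$$

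Put $\chi=\chi^2(G_x\|G_z)$ and $Z=\sum_i(G_x(y_i)/G_z(y_i)-1)$. The means of $Z$ under $\nu_0$ and $\nu_1$ are $0$ and $\chi$. Its second moments are $n\chi$ and at most $(n+L(G))\chi$. The Cauchy–Schwarz inequality gives $\chi\cdot\chi\le12\varepsilon^2(2n+L(G))\chi$, and so $\chi\le Cn\varepsilon^2$. ∎

The following lemma is the main step. It divides information and variance among the coordinates, for all inputs at once.

**Lemma 4.6.** *Let $G$ be a randomizer on $\prod_j\mathbb X_j$ with a finite alphabet and positive entries. There is a random input $X$ with independent coordinates for which*

$$W_{j,a}=\mathsf E\,G_{(a,X_{-j})},\qquad Q=\mathsf E\,G_X,\qquad b=\frac1{\mathsf E[1/G_X]}$$

*satisfy $\sum_j\eta_j\le16\ln L(G)$ and $\sum_jv_j\le132\chi^2(G)$. Here $(a,X_{-j})$ is $X$ with its $j$th coordinate replaced by $a$.*

*Proof.* Jensen's inequality gives $b\le Q$, and $Q$ is a mixture of the $W_{j,a}$, so the definitions apply. Let $\pi_j$ be a distribution on quadruples in $\mathbb X_j^4$. Independently for each $j$, draw a quadruple from $\pi_j$ and a uniform index $\sigma_j\in[4]$. Let $X_j$ be the selected entry. Define the score of a quadruple for coordinate $j$ to be

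$$\chi^2(W_{j,a_1}\|W_{j,a_2})+\sum_y\frac{(W_{j,a_3}-Q)^2}b+\sum_y\big(\sqrt{W_{j,a_4}}-\sqrt Q\big)^2\max\Big\{1,\frac b{W_{j,a_4}}\Big\}.$$

The scores are continuous in $\pi=(\pi_1,\dots,\pi_d)$. Map $\pi$ to the set of tuples of distributions that are supported on quadruples of maximal score. This map has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. We use this fixed point.

Denote the maxima of the three terms by $A_j$, $B_j$ and $\eta_j$. The terms involve disjoint entries, so every quadruple in the support of $\pi_j$ attains all three maxima. We may therefore bound them by averaging. We use two facts. For every random input $X$, with an independent copy $X'$,

$$\sum_y\operatorname{Var}(G_X)\,\mathsf E\frac1{G_X}\le\mathsf E\sum_y\frac{(G_X-G_{X'})^2}{G_{X'}}\le\chi^2(G).\tag{6}$$

For a function $F$ of independent variables $Z_j$, orthogonality gives

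$$\sum_j\operatorname{Var}\big(\mathsf E[F\mid Z_j]\big)\le\operatorname{Var}F.\tag{7}$$

*The variance.* Since $\sigma_j=3$ with probability $1/4$, we have $B_j\le4\sum_y\operatorname{Var}(W_{j,X_j})/b$. By (6) and (7), $\sum_jB_j\le4\chi^2(G)$.

To bound $A_j$, condition on all the quadruples, so that only the indices $\sigma_j$ remain random. Fix $y$, and write $F=G_X(y)$ and $F_{j,i}=\mathsf E[F\mid\sigma_j=i]$. Then

$$(F_{j,1}-F_{j,2})^2\le8\operatorname{Var}\big(\mathsf E[F\mid\sigma_j]\big),\qquad\frac1{F_{j,2}}\le\mathsf E\Big[\frac1F\,\Big|\,\sigma_j=2\Big]\le4\,\mathsf E\frac1F.$$

By (6) and (7), $\sum_j\sum_y(F_{j,1}-F_{j,2})^2/F_{j,2}\le32\chi^2(G)$. Averaging $F_{j,i}$ over the quadruples of the other coordinates gives $W_{j,a_i}(y)$. Joint convexity of the chi-square divergence now yields $\sum_jA_j\le32\chi^2(G)$.

Convexity also gives $\chi^2(Q\|W_{j,z})\le A_j$, and so $\sum_y(W_{j,x}-Q)^2/W_{j,z}\le4A_j$. Hence $v_j\le B_j+4A_j$, which proves the bound on the variances.

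*The information.* Remove the conditioning and fix $y$. Put $F=G_X(y)/Q(y)$, $F_j=\mathsf E[F\mid X_j]$ and $D=b(y)/G_X(y)$. Both $F$ and $D$ have mean $1$ and are at most $L(G)$. Squared Hellinger distance is at most relative entropy, which is superadditive with respect to a product measure. Therefore

$$\sum_j\mathsf E(\sqrt{F_j}-1)^2\le\sum_j\mathsf E[F_j\ln F_j]\le\mathsf E[F\ln F]\le\ln L(G).\tag{8}$$

The variables $\psi_j=(1-\sqrt{F_j})_+^2$ are independent and lie in $[0,1]$. Let $\Psi=\sum_j\psi_j$. Jensen's inequality under the density $D$, followed by (8), gives

$$\mathsf E[D\Psi]\le\ln\mathsf E[De^\Psi]\le\ln L(G)+(e-1)\mathsf E\Psi\le e\ln L(G).\tag{9}$$

We have $b/W_{j,X_j}\le\mathsf E[D\mid X_j]$, and $b>W_{j,X_j}$ implies $F_j<1$. It follows that

$$(\sqrt{F_j}-1)^2\max\{1,b/W_{j,X_j}\}\le(\sqrt{F_j}-1)^2+\psi_j\,\mathsf E[D\mid X_j].$$

By (8) and (9), the expectations of the left side sum over $j$ to at most $4\ln L(G)$. Multiply by $Q(y)$ and sum over $y$. Since $\sigma_j=4$ with probability $1/4$, we obtain $\sum_j\eta_j\le16\ln L(G)$. ∎

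To complete the proof of Theorem 4.4, apply Lemma 4.6 to the randomizer $G$ of Lemma 4.5. Averaging does not increase the ratio, so $L_j\le L(G)$. Now $n$ independent samples from $W_{j,p}$ are distributed as the shuffled outputs of $G$ under a product distribution with $j$th marginal $p$. The $j$th answer of the analyzer is thus an estimator with risk at most $\alpha_j+\beta/2+8n\sqrt\delta\le\alpha_j+\beta$. ∎

### 4.5 Optimality of t=1

We now compare the information term with the number of samples needed in the absence of privacy. Let $N_j^{\mathrm{np}}(\alpha)$ be the least number of raw samples, possibly zero, from which task $j$ can be solved with risk $\alpha$.

**Theorem 4.7.** *(a) Every protocol that satisfies the hypotheses of Theorem 4.4 has*

$$\sum_jN_j^{\mathrm{np}}(\alpha_j+2\beta)\le C\beta^{-2}\,n\log^6(n/\beta).$$

*(b) Suppose that all $d$ tasks equal one task on $k$ values, that $1\le N=N^{\mathrm{np}}(\alpha)<\infty$, and that $d\ge k/(\beta\varepsilon^2)$. Let each user report one uniformly chosen coordinate and its value, replacing the value by a uniform one with probability $\gamma=\beta/N$. With $n=O(dN\log(1/\beta\delta))$ users, this gives an $(\varepsilon,\delta)$-DP protocol with risk at most $\alpha+2\beta$ on each coordinate.*

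*Proof.* Part (a) rests on the fact that many outputs of low information can be generated from few inputs.

**Lemma 4.8.** *Let $W$ be a randomizer and $Q$ a positive distribution on a finite alphabet, with $\sum_y(\sqrt{W_x}-\sqrt Q)^2\le\eta$ for all $x$. For every $N\ge1$ there is an algorithm that reads $O((1+N\eta)\log^5(N/\beta))$ samples from an unknown $p$, and whose output is within distance $\beta$ of $W_p^{\otimes N}$.*

*Proof.* See Appendix B. ∎

Take the schemes of Theorem 4.4. If $n\eta_j\le\beta^2$, then convexity and subadditivity of squared Hellinger distance show that $W_{j,p}^{\otimes n}$ is within distance $\beta$ of $Q^{\otimes n}$ for every $p$. In this case $N_j^{\mathrm{np}}(\alpha_j+2\beta)=0$. Otherwise, Lemma 4.8 bounds this number by $C\beta^{-2}n\eta_j\log^5(n/\beta)$. Summing over $j$ proves (a).

For (b), the randomizer has ratio $L\le k/\gamma\le dN\varepsilon^2$. By Theorem 3.1 of Feldman *et al.* [7], shuffling a randomizer of ratio $L$ is $(\varepsilon,\delta)$-DP whenever $\varepsilon\le1$ and $n\ge256L\ln(4/\delta)/\varepsilon^2$. Our choice of $n$ meets this condition. A given coordinate receives at least $N$ reports except with probability $\beta$. Its first $N$ reports are unaltered except with probability $N\gamma=\beta$, and we apply the non-private estimator to them. ∎

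## 5 Evaluation on Two Tasks

In this section we evaluate the cost (1) for two tasks. In both, the answer on each coordinate must be correct with probability at least $2/3$.

**Corollary 5.1.** *Let $\zeta$ be at most a sufficiently small absolute constant, and let $k$ be at least a sufficiently large one. Consider either of the following problems.*

*(a) Estimate the mean of each of $d$ binary coordinates to within $\zeta$. In this case put*

$$n_0=\frac d{\zeta^2}+\frac{\sqrt d}{\zeta\varepsilon}.$$

*(b) Decide, for each of $d$ coordinates in $[k]$, whether it is uniform or at distance more than $\zeta$ from uniform. In this case put*

$$n_0=\frac{d\sqrt k}{\zeta^2}+\frac{\sqrt d\,k^{3/4}}{\zeta\varepsilon}.$$

*Then $O(n_0\log^6(n_0/\delta))$ users suffice for an $(\varepsilon,\delta)$-DP single-message protocol. Every such protocol with $\delta\le(\varepsilon^2/1500n)^2$ has $n=\Omega(n_0/\log n_0)$.*

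*Proof.* For the upper bounds we use Theorem 4.1 with $\beta=1/6$, schemes of risk $1/6$, and $b=\min_zW_z$. The cost is then $O(dN+(L+\sqrt{dNL})/\varepsilon)$. In (a), randomized response gives $L=3$ and $N=O(\zeta^{-2})$. In (b), we use the following result of Canonne and Lyu [12, Theorem 4.3]. For $3\le L\le k$, there is a randomizer of ratio at most $L$, needing no public randomness, from whose outputs uniformity can be tested with $N=O(k^{3/2}/(\zeta^2L))$. We take $L=\min\{k,\sqrt d\,k^{3/4}/\zeta\}$.

For the lower bounds, we apply Theorem 4.4 with $\beta=1/15$, and consider any scalar scheme of risk $0.4$. We follow the chi-square method of Acharya *et al.* [17], with $k=2$ in (a). Let $\bar W$ be the output distribution for a uniform input, and define

$$H_{x,x'}=\frac1{k^2}\sum_y\frac{(W_x-\bar W)(W_{x'}-\bar W)}{\bar W}.$$

Below, $x$, $x'$ and $z$ are independent and uniform. Since $\operatorname{Var}(W_x)\le\mathsf E(W_x-Q)^2$ and $1/\bar W\le\mathsf E[1/W_z]$, we have $\operatorname{tr}H\le v/k$. For $f\in\mathbb R^k$, write $\operatorname{Cov}(f_x,W_x)=\frac12\mathsf E[(f_x-f_{x'})(W_x-W_{x'})]$. The Cauchy–Schwarz inequality gives

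$$f^{\mathsf T}Hf=\sum_y\frac{\operatorname{Cov}(f_x,W_x)^2}{\bar W}\le\mathsf E\Big[(f_x-f_{x'})^2\sum_y\big(\sqrt{W_x}-\sqrt{W_{x'}}\big)^2\Big]\le\frac{8\eta}k\|f\|_2^2.$$

Let $f\in[-1,1]^k$ be a random vector with sum zero, let $f'$ be an independent copy, and put $p_f=(1+f)/k$. Then

$$1+\chi^2\big(\mathsf E_fW_{p_f}^{\otimes N}\,\big\|\,\bar W^{\otimes N}\big)=\mathsf E(1+f^{\mathsf T}Hf')^N\le\mathsf E\exp(Nf^{\mathsf T}Hf').\tag{10}$$

In (a), take $f=(6\zeta,-6\zeta)$. The estimator distinguishes $p_f$ from the uniform distribution, so (10) is at least $1+c$. Hence $N\min\{\eta,v\}\ge c/\zeta^2$.

In (b), $H$ preserves the space of vectors with sum zero. This space contains an invariant subspace of dimension $\lfloor k/2\rfloor$ on which $H$ has norm at most $\lambda=\min\{8\eta/k,2v/k^2\}$. Let $g$ be a standard Gaussian vector in that subspace, conditioned on $\|g\|_\infty\le4$, and put $f=50\zeta g$.

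By Šidák's inequality, the conditioning event has probability at least $e^{-k/1000}$. Before conditioning, $\|g\|_2^2<k/5$ has probability at most $e^{-k/40}$. So with probability at least $0.95$ we have $\|g\|_1\ge k/20$, and $p_f$ is at distance more than $\zeta$ from uniform. Again, (10) is at least $1+c$.

By Anderson's inequality, the conditioned vector satisfies $\mathsf E\,e^{\langle a,g\rangle}\le e^{\|a\|_2^2/2}$ for all $a$. As $\|g\|_2^2\le16k$, (10) is at most $\exp(CN^2\zeta^4\lambda^2k)$. Hence $N\eta\ge c\sqrt k/\zeta^2$ and $Nv\ge ck^{3/2}/\zeta^2$.

In both cases we obtain $cn_0\le\Gamma\le C(n\log2n+1/\varepsilon)$. Since $n_0\ge1/(\zeta\varepsilon)$ and $\zeta$ is small, the term $1/\varepsilon$ can be absorbed. ∎

Part (a) extends to vectors in $[0,1]^d$ by randomized rounding. For $d=1$, part (b) matches the sample size of Canonne and Lyu [12] up to logarithmic factors.

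## 6 Conclusion

Scott *et al.* [5] set out to build single-message vector protocols from scalar ones. We have shown that, in the setting of Section 3 and for sufficiently small $\delta$, this approach can be made nearly optimal for every collection of coordinatewise tasks. The scalar reports are coupled as in Algorithm 1, after which their privacy losses add in squares and their information adds linearly. Conversely, every vector protocol decomposes into scalar schemes that obey the same two rules.

Our characterization concerns accuracy for the population, on each coordinate separately. It does not cover empirical sums below the sampling error, and the converse does not cover public randomness or a loss that is only bounded on average over the coordinates. We have not optimized the logarithmic factors or the running time.

## A Proof of Lemma 4.3

Expectations in this appendix are taken over $S\sim\mathrm{Poi}(q)$, and sums over $S$ respect multiplicity. We may assume $\ell\ge10$. We first fix $x$ and omit it from the notation. Let $\mathcal H=\{r<1-\rho\}$ and $\tau=q(\mathcal H)$.

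If $|r-1|\ge\rho$, then $|\sqrt r-1|\ge\rho/3$. Also $s\le7\ell(\sqrt r-1)^2$ and $(m-1)^2\le6(\sqrt r-1)^2$. Condition (2) therefore gives

$$\tau\le q\{|r-1|\ge\rho\}\le0.09,\qquad\kappa\le0.07,\qquad\sum q(m-1)^2\le0.06\rho^2.\tag{11}$$

In particular, Algorithm 1 is well defined.

*The density.* Let $u_S$ be the minimum of $u$ on $S$, with $u_\emptyset=1$. We claim that $\mathcal B(r)$ has density $g=MUV$ with respect to $\mathrm{Poi}(q)$, where

$$M=\exp\Big(\sum_S\ln m-\sum_\Omega q(m-1)\Big),\qquad U=\int_0^{u_S}\exp\Big(\sum_{u(\omega)<t}qm\Big)dt,\qquad V=1-\kappa+\sum_S\frac s{1+\rho}.$$

Indeed, given $T=t$, the multiset after Step 3 has distribution $\mathrm{Poi}(qm\mathbf 1_{u\ge t})$. Integrating its density over $t$ gives $MU$. Step 4 changes this density to

$$(1-\kappa)(MU)(S)+\sum_{\omega\in S}s(\omega)\,(MU)(S-\omega).$$

Where $s>0$ we have $u=1$ and $m=1+\rho$, which proves the claim. Note that $u_S\le U\le e^\tau u_S$.

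*Truncation.* Let $\hat M$ be $M$ clipped to $[e^{-2},e^2]$. Let $\hat V=\min\{V,1+\ell L_+\}$ and $\hat g=\hat MU\hat V$. For $\lambda=\pm\ell$, Taylor's theorem gives $m^\lambda-1-\lambda(m-1)\le2\ell^2(m-1)^2$. By (11),

$$\mathsf EM^\lambda=\exp\Big(\sum q\big(m^\lambda-1-\lambda(m-1)\big)\Big)\le e^{0.12}.$$

Thus $\hat M\ne M$ with probability at most $3e^{-2\ell}$. The number of points of $S$ with $s>0$ is Poisson with mean at most $0.09$. Hence $\hat V\ne V$ with probability at most $e^{-2\ell}$, and $\mathsf EV^4\le CL_+^4$.

These moment bounds give $\mathsf Eg^2+\mathsf E\hat g^2\le CL_+^2$. By the Cauchy–Schwarz inequality,

$$\mathsf E|g-\hat g|\le CL_+e^{-\ell}\le1/2.$$

Let $G_x$ have density $\tilde g_x=\hat g/\mathsf E\hat g$. It is within distance $CL_+e^{-\ell}$ of $\mathcal B(r_x)$. Since $u\ge\min\{1,r\}$,

$$c/L_-\le c\,u_S\le\tilde g_x\le C\ell L_+.\tag{12}$$

This proves the bound on $L(G)$.

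*The chi-square diameter.* Let $f=\mathbf 1_{\mathcal H}+s$, so that $0\le f\le\ell|r-1|$ and $\sum qf=\tau+\kappa$. Define

$$A(S)=|\ln M|+\sum_\Omega qf+\sum_Sf,\qquad\bar A=A+\mathsf EA.$$

Each of $|\hat M-1|$, $|U-1|$ and $|\hat V-1|$ is at most $CA$. As $\hat M$ and $U$ are bounded by constants, $|\hat g-1|\le CA$. It follows that $|\tilde g_x-1|\le C\bar A$.

The variable $\ln M$ has mean $\sum q(\ln m-m+1)$ and variance $\sum q\ln^2m$. The variable $\sum_Sf$ has mean $\sum qf$ and variance $\sum qf^2$. Moreover $(\sum qf)^2\le\sum qf^2$, because $q\{f>0\}\le1$. Using (11) and (3), we obtain

$$\mathsf E\bar A^2\le C\ell^2\sum q(r_x-1)^2\le C\ell^2\Lambda/w.\tag{13}$$

Adding one point has a bounded effect:

$$\bar A(S+\omega)\le\bar A(S)+2\ell\,|r_x(\omega)-1|.\tag{14}$$

Now take any input $z$, and let $\mathcal H_z=\{r_z<1-\rho\}$. By (12) and (2) respectively,

$$\frac1{\tilde g_z}\le C\Big(1+\sum_{\omega\in S}\frac{\mathbf 1_{\mathcal H_z}(\omega)}{r_z(\omega)}\Big),\qquad\sum_{\mathcal H_z}\frac q{r_z}\le9\ell^2\sum q\,\frac{(\sqrt{r_z}-1)^2}{r_z}\le w.$$

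We apply the Poisson identity $\mathsf E\sum_{\omega\in S}\phi(\omega,S)=\sum_\omega q(\omega)\,\mathsf E\phi(\omega,S+\omega)$, followed by (14), (13) and (3):

$$\begin{aligned}\mathsf E\frac{(\tilde g_x-1)^2}{\tilde g_z}&\le C\,\mathsf E\bar A^2+C\sum_{\omega\in\mathcal H_z}\frac{q(\omega)}{r_z(\omega)}\,\mathsf E\bar A(S+\omega)^2\\&\le Cw\,\mathsf E\bar A^2+C\ell^2\sum q\,\frac{(r_x-1)^2}{r_z}\le C\ell^2\Lambda.\end{aligned}$$

This holds for all $x$ and $z$, including $x=z$. Since $(\tilde g_x-\tilde g_z)^2\le2(\tilde g_x-1)^2+2(\tilde g_z-1)^2$, we conclude that $\chi^2(G)\le C\ell^2\Lambda$. ∎

## B Proof of Lemma 4.8

We may assume $0<\eta\le2$. In this appendix, put $\ell=\lceil C_0\ln(N/\beta)\rceil$, $\lambda=2N+8\ell$ and $r_x=W_x/Q$. It suffices to generate $\mathrm{Poi}(\lambda W_p)$. This multiset has at least $N$ points except with probability $e^{-\ell}$, and we return the first $N$ in a random order. We generate it as the union of two independent parts, corresponding to $r_x=(r_x-2)_++\min\{r_x,2\}$.

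*The first part.* Since $(r-2)_+\le2(\sqrt r-1)^2$, the measure $Q(r_x-2)_+/(2\eta)$ has mass at most $1$. Read a Poisson number of samples, with mean $2\lambda\eta$. Let each sample $x$ emit at most one point according to this measure. The result is exactly the first part. It uses at most $4\lambda\eta+\ell$ samples except with probability $e^{-\ell}$.

*The second part.* Draw the points $y_1,\dots,y_M$ of $\mathrm{Poi}(4\lambda Q)$, which requires no samples. We have $M\le8\lambda$ except with probability $e^{-\ell}$. Put $a_i(x)=\min\{r_x(y_i),2\}/4$. We must retain the points independently, with probabilities $\mathsf E_{x\sim p}a_i(x)$.

For fixed $x$, the quantity $\|a(x)-\frac14\mathbf 1\|_2^2$ is a Poisson sum of terms in $[0,1]$, with mean at most $\frac32\lambda\eta$. By its moment generating function, it exceeds $J=3\lambda\eta+\ell$ with probability at most $e^{-\ell}$. Whenever it does, we replace $a(x)$ by $\frac14\mathbf 1$. On average over the points, this moves the output by a distance of $O(\lambda e^{-\ell})$. We now fix the points, and write $\bar a=\mathsf E_{x\sim p}a(x)$ for the modified vectors.

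A *batch mean* is the average of $a(x)$ over $B=\lceil C_0J\ell^3\rceil$ fresh samples. By McDiarmid's inequality, a batch mean $\hat a$ satisfies

$$\Pr\big[\|\hat a-\bar a\|_2>(1+t)\sqrt{J/B}\big]\le e^{-t^2/2}.\tag{15}$$

Compute one batch mean $\hat a$, and put $\sigma=1/(32\sqrt\ell)$. Except with probability $e^{-\ell}$, we have $\|\hat a-\bar a\|_2\le\sigma$. At most $64J$ indices have $\hat a_i<1/8$. For each of them, read a fresh sample $x$ and retain $y_i$ with probability $a_i(x)$.

All other indices have $\bar a_i\in[1/16,1/2]$. Suppose that we can generate $Z\sim\mathcal N(\bar a,\sigma^2I)$. Retain $y_i$ with probability $Z_i$, clipped to $[0,1]$. These decisions are independent, and each has the correct probability up to $e^{-2\ell}$.

*Generating $Z$.* We use rejection sampling with the Poisson estimator of Beskos *et al.* [18], which Chen *et al.* [19] use in a similar way. Draw $g\sim\mathcal N(0,I)$ and a Poisson number, with mean $2$, of fresh batch means $\hat a^{(1)},\hat a^{(2)},\dots$. Put $\xi_i=\langle g,\hat a^{(i)}-\hat a\rangle/\sigma$, and let $\xi_i'$ be $\xi_i$ clipped to $[-1,1]$. Accept with probability $\prod_i(1+\xi_i')/2$, and in that case return $Z=\hat a+\sigma g$.

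Given $g$ and $\hat a$, let $\psi$ and $\psi'$ be the means of $\xi_1$ and $\xi_1'$. The acceptance probability is $e^{\psi'-1}\ge e^{-2}$. Since $\psi=\langle g,\bar a-\hat a\rangle/\sigma$, acceptance in proportion to $e^\psi$ would give exactly $\mathcal N(\bar a,\sigma^2I)$.

By (15) and the Gaussian moment bound,

$$(\mathsf E\,\xi_1^{2\ell})^{1/2\ell}\le C\ell\sqrt{J/B}/\sigma\le1/e.$$

Hence $\mathsf E(\psi-\psi')^2\le\mathsf E(\xi_1-\xi_1')^2\le\mathsf E\,\xi_1^{2\ell}\le e^{-2\ell}$. When $\|\hat a-\bar a\|_2\le\sigma$, we have $\mathsf E_ge^\psi\ge1$ and $\mathsf E_ge^{2\psi}\le e^2$. The distance of the accepted vector from its target is then at most

$$\mathsf E_g|e^\psi-e^{\psi'}|\le C\big(\mathsf E_g(\psi-\psi')^2\big)^{1/2},$$

which is $O(e^{-\ell})$ on average over $\hat a$. Except with probability $2e^{-\ell}$, some proposal is accepted within $8\ell$ trials, and these trials use at most $32\ell$ batches.

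We stop with an arbitrary output if any of the sample bounds above is exceeded. The algorithm then reads $O(J\ell^4)=O((1+N\eta)\ell^5)$ samples, and its total error is $O(\lambda e^{-\ell})\le\beta$. ∎
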